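# Optimal Rates for Extreme Value Inference with Heterogeneous Scales, and the Lindelöf Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether heterogeneity can improve the rate of extreme value estimation, and not only its variance. We work in the embedded heterogeneous scales model of He and Einmahl, with Zipf scales in unknown order, a known noise law, and a second-order class with exponent $\rho$. For a large class of noise laws, including all five of their examples, no estimator of the extreme value index beats the i.i.d. minimax rate $p^{-\rho/(1+2\rho)}$. We then construct continuous noise densities, admitted by their model, for which the minimax rate is $p^{-\rho}$ up to logarithmic factors. No noise law with finite mean allows more. The smoothness that separates the two regimes is the growth exponent of the Riemann zeta function on the critical line. In particular, the i.i.d. rate is optimal for every compactly supported Hölder continuous density of the log-noise if and only if the Lindelöf hypothesis holds. The lower bound (for index in $(-1/2,0)$) and the construction extend to endpoint estimation.

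**MSC2020 subject classifications:** Primary 62G32, 62C20; secondary 11M06.

**Keywords and phrases:** Endpoint estimation, heterogeneous extremes, Lindelöf hypothesis, minimax rate, permutation mixture.

## 1. Introduction

Suppose that the extreme value index $\gamma$ is estimated from the $k$ largest of $p$ i.i.d. observations. The usual estimators have a stochastic error of order $k^{-1/2}$ and, under a second-order condition with exponent $\rho>0$, a bias of order $(k/p)^\rho$. Balancing the two gives the rate $p^{-\rho/(1+2\rho)}$. Hall and Welsh (1984) and Drees (1998) proved that it cannot be improved.

Limit theory for independent, non-identically distributed extremes has been developed by Einmahl, de Haan and Zhou (2016), Einmahl and He (2023), and Daouia, Hachem and Stupfler (2026), among others. He and Einmahl (2024), henceforth HE, treat every real $\gamma$, as well as high quantiles and endpoints. They show that heterogeneity, measured by a function $R$, lowers the asymptotic variances, and for $\gamma>0$ they lower them further by combining estimators. The normalization is always $\sqrt k$. The classical lower bounds do not tell us whether this is necessary in their leading example, the embedded heterogeneous scales model.

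The first goal of this paper is to prove the Hall–Welsh bound in that model. The usual Hellinger argument needs a noise density with finite Fisher information, and three of the five examples in HE have jumps. We use the unknown order of the scales to show that very little smoothness suffices. The amount needed is anything above

$$\mu=\limsup_{t\to\infty}\frac{\log|\zeta(1/2+it)|}{\log t},$$

where $\zeta$ is the Riemann zeta function. It is known that $0\le\mu\le13/84$ (Bourgain, 2017). The Lindelöf hypothesis is the statement $\mu=0$.

Our second goal is to show that this threshold belongs to the problem. We construct, unconditionally, continuous densities for which the exponent $\rho/(1+2\rho)$ improves to $\rho$, although $R$ is non-degenerate. If $\mu>0$, a polynomial improvement occurs along a subsequence at every Hölder exponent below $\mu$. The estimators involved use knowledge of the noise law. Their purpose is to locate the limits of the theory.

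The zeta function enters because the intensity of the points $Z_j/j$ has Mellin transform $\zeta(z)\,\mathbb EZ_1^z$. This is Müntz's formula (Titchmarsh, 1986, §2.11). Sampling fluctuations have square-root size, which singles out the line $\operatorname{Re}z=1/2$.

Our lower bound builds on the permanent method of Han and Niles-Weed (2024); see also Liang and Han (2025). Han and Niles-Weed compare an unordered sample with an i.i.d. sample, or with a sample in which one component is changed. We need to change all components at once. Our construction adapts the moment argument with smooth numbers that Granville and Soundararajan (2001) used for character sums. Yakir (2022) used exponential sums in a related way, to recover a lattice from a random perturbation of it.

Section 2 presents the model and the lower bounds, and Section 3 the examples. The proofs are in Sections 4 and 5.

## 2. Asymptotic theory

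### 2.1. The model and two benchmark rates

We observe

$$X_j=U\big(pZ_j/\pi(j)\big),\qquad1\le j\le p,\tag{1}$$

where $\pi$ is an unknown permutation and the $Z_j$ are i.i.d. and positive, with $\mathbb EZ_1<\infty$. This is model (24) of HE with the standard Pareto scale distribution. Throughout, $\log Z_1$ has a density $g$.

For $\theta=(\gamma,A,B)$ with $B>0$, put $H_\theta(x)=A+B(e^{\gamma x}-1)/\gamma$, read as $A+Bx$ if $\gamma=0$. Fix $\rho,K>0$. Let $\mathcal U$ consist of the non-decreasing functions $U$ of the form

$$U(e^x)=H_\theta(x+r(x)),\qquad|r(x)|+|r'(x)|\le Ke^{-\rho x},\quad x\in\mathbb R,\tag{2}$$

with $r\in C^1$ and $|\gamma|,|A|,|\log B|\le K$. Each such $U$ satisfies Assumption 3.1 of HE with index $\gamma$. If $\gamma<0$, its endpoint is $x^*=A-B/\gamma$.

We call $t_p$ a *lower rate* for $\gamma$ if for every $\varepsilon>0$ there is a $c>0$ such that

$$\liminf_{p\to\infty}\ \inf_{\hat\gamma}\ \sup_{U\in\mathcal U,\,\pi}\mathbb P(|\hat\gamma-\gamma|>ct_p)\ge\tfrac12-\varepsilon.$$

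The estimators may use all the data and may depend on $g,\rho,K$. Lower rates for $x^*$ are defined in the same way. In every statement about $x^*$, the class $\mathcal U$ is restricted to a fixed index $\gamma\in(-K,0)$. The symbol $O_P$ and the phrase "with high probability" (probability tending to one) are understood uniformly in $U$ and $\pi$.

We shall use a version of the Pickands (1975) estimator. Given $N$, let $\xi_l$ be the $\lceil Ne^{-l}\mathbb EZ_1\rceil$-th largest observation. Define $\tilde\theta=(\tilde\gamma,\tilde A,\tilde B)$ by

$$H_{\tilde\theta}(l)=\xi_l,\quad l=0,1,2,\qquad\text{so that}\quad\tilde\gamma=\log\frac{\xi_2-\xi_1}{\xi_1-\xi_0}.\tag{3}$$

**Proposition 2.1.**

(i) *For every $g$ with $\mathbb EZ_1<\infty$, $p^{-\rho}$ is a lower rate for $\gamma$, and $p^{-\rho-|\gamma|}$ is a lower rate for $x^*$.*

(ii) *If $\mathbb EZ_1^{1+\rho}<\infty$ and $N=p^{2\rho/(1+2\rho)}$, then*

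$$\tilde\gamma-\gamma=O_P\big(p^{-\rho/(1+2\rho)}\big),\qquad\tilde A-\tilde B/\tilde\gamma-x^*=O_P\big(p^{-(\rho+|\gamma|)/(1+2\rho)}\big).$$

We shall see that both exponents, $\rho$ and $\rho/(1+2\rho)$, occur.

### 2.2. A lower bound for all estimators

Let $H^s$ be the Sobolev space of functions with $\int(1+|\omega|)^{2s}|\hat f(\omega)|^2d\omega<\infty$.

**Assumption 2.1.** We can write $g=g_1+g_2$ with $g_1,g_2\ge0$, where

(a) $g_1$ has compact support and belongs to $H^s$ for some $s>\mu$;

(b) $g_2\not\equiv0$, $\sqrt{g_2}$ is locally absolutely continuous, and $G=((\sqrt{g_2})')^2+g_2$ satisfies $\int e^uG(u)\,du<\infty$.

For lognormal and Weibull noise, take $g_1=0$. For the Beta$(a,1)$, uniform and Pareto examples of HE, take $g_2=\varphi^2g$. Here $0\le\varphi\le1$ is smooth, vanishes near the jumps of $g$, and equals one outside a small neighborhood of them. Then $g_1$ has bounded variation, so it lies in $H^s$ for all $s<1/2$. Thus all five examples satisfy the assumption unconditionally.

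**Theorem 2.1.** *Under Assumption 2.1, $p^{-\rho/(1+2\rho)}$ is a lower rate for $\gamma$. If $-\min(K,1/2)<\gamma<0$, then $p^{-(\rho+|\gamma|)/(1+2\rho)}$ is a lower rate for $x^*$.*

When also $\mathbb EZ_1^{1+\rho}<\infty$, these are the exact minimax rates, by Proposition 2.1(ii). For such noise, heterogeneity can improve only the constants.

## 3. Leading example: resonant noise

Let $g_0$ be any $C^\infty$ density with compact support. Consider densities

$$g(u)\propto g_0(u)\Big(1+\sum_{n\ge1}a_n\cos\omega_nu\Big),\qquad a_n>0,\quad\sum_na_n\le\tfrac12,\quad\omega_{n+1}\ge2\omega_n\ge4.\tag{4}$$

They are continuous with compact support, so all conditions of Theorem 3.1 of HE hold. That theorem gives $R(x,y)=\mathbb E\min(xZ_1,yZ_2)/\mathbb EZ_1$, and hence $0<R(1,1)<1$.

We shall choose frequencies $\omega_n$ whose oscillations survive the averaging over the scales $p/j$. They then serve as a ruler for measuring $U$. Fix a smooth density $J$ supported in $[-1,1]$. Given $N$ and a frequency $\omega$, define

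$$\Pi(\theta')=\sum_{j=1}^pJ\big(H_{\theta'}^{-1}(X_j)\big)\exp\big(i\omega H_{\theta'}^{-1}(X_j)\big),$$

where terms with $X_j\notin H_{\theta'}([-1,1])$ are zero. Let $(\hat\gamma,\hat A,\hat B)$ be a measurable maximizer of $|\Pi|$ over

$$|\gamma'-\tilde\gamma|\le\eta,\qquad|A'-\tilde A|\le\eta\tilde B,\qquad|B'-\tilde B|\le\eta\tilde B,\tag{5}$$

where $\eta>0$ is a small constant depending only on $K$. Put $\hat x^*=\hat A-\hat B/\hat\gamma$.

**Theorem 3.1.** *For every $g_0$ as above and every $\varepsilon>0$, there is a continuous density $g$ of the form (4), with $|g-g_0|\le\varepsilon g_0$, such that the following holds for all $\rho$ and $K$. For suitable $\omega=\omega(p)$ and $N\asymp(\log p)^4$, with high probability,*

$$|\hat\gamma-\gamma|\le\Big(\frac{(\log p)^5}p\Big)^{\rho}.$$

*For each fixed $\gamma\in(-K,0)$, with high probability, $|\hat x^*-x^*|\le((\log p)^5/p)^{\rho+|\gamma|}$.*

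By Proposition 2.1(i), both rates are optimal up to logarithmic factors. Since $g_0$ satisfies Assumption 2.1, an arbitrarily small relative change of the noise density, and hence of $R$, multiplies the minimax exponent by $1+2\rho$.

The effect is due to heterogeneity. If the scales were i.i.d. standard Pareto, their products with a bounded noise would have an exact Pareto tail, and the Hall–Welsh argument would apply whatever $g$ is.

**Theorem 3.2.** *Suppose that $0<s<\mu$. There is an $s$-Hölder density $g$ of the form (4) such that, for all $\rho$ and $K$, along a sequence $p\to\infty$ and for suitable $N$ and $\omega$, with high probability,*

$$|\hat\gamma-\gamma|\le p^{-\rho/(1+\rho)+o(1)}.$$

**Corollary 3.1.** *Fix $\rho$ and $K$. For $s\in(0,1]$, consider the statement that $p^{-\rho/(1+2\rho)}$ is a lower rate for $\gamma$ for every compactly supported $s$-Hölder density $g$. It is true if $s>\mu$ and false if $s<\mu$. In particular, it is true for all $s\in(0,1]$ if and only if the Lindelöf hypothesis holds.*

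If $\mu>0$, the boundary case $s=\mu$ is not decided here.

## 4. Proofs from Section 2

The letters $C$ and $c_*$ denote positive constants that may change from line to line. We write $\mathrm{TV}$ for total variation distance and $\{V_j\}$ for an unordered sample.

### 4.1. Two auxiliary results

For $\varphi\in C_c^\infty(\mathbb R)$, $n>0$ and $\omega\in\mathbb R$, put

$$S_\varphi(n,\omega)=\sum_{j\ge1}\varphi\big(\log(n/j)\big)(n/j)^{i\omega},\qquad S^\circ_\varphi(n,\omega)=S_\varphi(n,\omega)-n\int\varphi(y)e^{(i\omega-1)y}dy.$$

**Lemma 4.1.** *For every $\mu'>\mu$,*

$$|S^\circ_\varphi(n,\omega)|\le C\min\big\{\sqrt n\,(1+|\omega|)^{\mu'},\ 1+|\omega|\big\}.$$

*The constant can be chosen uniformly over bounded translates of $\varphi$.*

*Proof.* With $\Phi(t)=\varphi(\log(n/t))(n/t)^{i\omega}$, we have $S_\varphi^\circ=\sum_j\Phi(j)-\int_0^\infty\Phi$. This is bounded by the total variation of $\Phi$, which gives the second bound.

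The Mellin transform of $\Phi$ is $n^z\int\varphi(y)e^{(i\omega-z)y}dy$. Apply Mellin inversion on $\operatorname{Re}z=2$, sum over $j$, and move the contour past the pole of $\zeta$. This gives

$$S^\circ_\varphi=\frac1{2\pi}\int\zeta(\tfrac12+it)\,n^{1/2+it}\Big(\int\varphi(y)e^{-y/2}e^{i(\omega-t)y}dy\Big)dt.$$

The inner integral decays faster than any power of $|\omega-t|$, and $|\zeta(\frac12+it)|\le C(1+|t|)^{\mu'}$. □

The next lemma shows that an i.i.d. background hides changes in the other observations, provided that these changes nearly cancel. For a density $w$, write $\|f\|_w^2=\int f^2/w$.

**Lemma 4.2.** *Let $q_j,q_j'$, $1\le j\le n$, be densities with finite $\|\cdot\|_w$-norm, and put $d_j=q_j'-q_j$. Let $P$ be the law of the unordered sample formed by $m\ge1$ draws from $w$ and one draw from each $q_j$, all independent. Define $P'$ likewise with the $q_j'$. If $\sum_j\|q_j\|_w^2\le Dm$, then*

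$$\mathrm{TV}(P,P')\le C_D\,\epsilon,\qquad\epsilon=m^{-1/2}\Big(\Big\|\sum_jd_j\Big\|_w+\Big(\sum_j\|d_j\|_w^2\Big)^{1/2}\Big),$$

*where $C_D$ depends only on $D$.*

*Proof.* Let $\nu=m+n$, and put $q_j=w$ and $d_j=0$ for $n<j\le\nu$. Then $u=\nu^{-1}\sum_{j\le\nu}q_j\ge(m/\nu)w$. We work in complex $L^2(u)$ with $\Delta_j=d_j/u$ and $F_j(z)=q_j/u+z\Delta_j$, $z\in\mathbb C$. We have $\langle F_j(z),1\rangle=1$ and

$$\frac1\nu\sum_j\|F_j(0)\|^2\le1+D,\qquad\frac1\nu\sum_j\|\Delta_j\|^2\le\epsilon^2,\qquad\frac1\nu\Big\|\sum_j\Delta_j\Big\|^2\le\epsilon^2.\tag{6}$$

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the quadratic form $Q_z(h)=\nu^{-1}\sum_j|\langle h,F_j(z)\rangle|^2$. We first bound them.

Take $h\perp1$ with $\|h\|=1$. The numbers $\int hq_j$ average to zero, so by Cauchy–Schwarz

$$Q_0(h)\le\frac1\nu\sum_j\Big|\int hq_j-\int hw\Big|^2\le D\frac m\nu\operatorname{Var}_wh.$$

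On the other hand, $1-Q_0(h)=\nu^{-1}\sum_j\operatorname{Var}_{q_j}h\ge(m/\nu)\operatorname{Var}_wh$. Hence $Q_0(h)\le D/(1+D)=:(1-2\beta)^2$, with $\beta\in(0,1/2]$.

Now let $|z|\le\beta/\epsilon$. By (6) and the triangle inequality, $Q_z(h)\le1-\beta$ for such $h$. Thus $\lambda_2\le1-\beta$. Also $\sum_l\lambda_l\le(\sqrt{1+D}+1)^2$. The function $\bar F=\nu^{-1}\sum_jF_j(z)$ satisfies $\|\bar F-1\|^2\le\beta^2/\nu$. So for $t\in\mathbb C$ and any $h\perp1$,

$$Q_z(t+h)\le|t|^2+2\beta\nu^{-1/2}|t|\,\|h\|+(1-\beta)\|h\|^2\le(1+1/\nu)|t|^2+\|h\|^2.$$

Therefore $\lambda_1\le1+1/\nu$.

Put $L_z(x)=(\nu!)^{-1}\sum_\tau\prod_jF_{\tau(j)}(z)(x_j)$, with the sum over all permutations. Then $L_0$ and $L_1$ are the densities of the two randomly ordered samples with respect to $u^{\otimes\nu}$. Moreover, $\nu!\,\|L_z\|^2$ is the permanent of the Gram matrix of the $F_j(z)$.

By Wick's formula, this permanent equals $\mathbb E\prod_j|Y_j|^2$, where $Y$ is a circular complex Gaussian vector with that covariance matrix. It is therefore at most $\mathbb E(\nu^{-1}\sum_j|Y_j|^2)^\nu$. The variable in parentheses has the law of $\sum_l\lambda_lE_l$, with independent standard exponential $E_l$. Expanding the power gives

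$$\|L_z\|^2\le\sum_{k_1+k_2+\dots=\nu}\ \prod_l\lambda_l^{k_l}\le(1+1/\nu)^\nu\prod_{l\ge2}\frac1{1-\lambda_l}\le\exp\Big(1+\frac1\beta\sum_l\lambda_l\Big).$$

Thus the Hilbert space valued polynomial $z\mapsto L_z$ is bounded on $|z|\le\beta/\epsilon$ by a constant depending only on $D$. If $\epsilon<\beta$, the Schwarz lemma yields $\|L_1-L_0\|\le C_D\epsilon$, which implies the claim. If $\epsilon\ge\beta$, the claim is trivial. □

### 4.2. Deforming an unordered sample

For $k>0$, write $y_j=\log(k/j)$ and $V_j=y_j+\log Z_j$, $1\le j\le p$.

**Lemma 4.3.** *Let Assumption 2.1 hold, let $k\to\infty$ and $k/p\to0$, and put $\delta=c/\sqrt k$ with $c\in(0,1]$. Let $v=v_p$ be non-decreasing, Lipschitz, and zero on $(-\infty,0]$. Suppose that $\delta v'\le1$ and $v(z)+v'(z)\le C_0e^{az}$ almost everywhere, for fixed $C_0$ and $a\in(0,1/2)$. Then*

$$\limsup_{p\to\infty}\mathrm{TV}\big(\{V_j\},\{V_j+\delta v(V_j)\}\big)\le Cc,$$

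*where $C$ does not depend on $c$.*

*Proof.* We may assume that $s<1$. The map $\psi(z)=z+\delta v(z)$ is a bijection, so it is equivalent to compare $\{V_j\}$ with $\{\psi^{-1}(V_j)\}$. Applying $\psi^{-1}$ turns a density $f$ into $Tf=(f\circ\psi)\psi'$, and $\|Tf\|_2^2\le2\|f\|_2^2$.

Let $\psi_t(z)=z+tv(z)$ for $0\le t\le\delta$. Differentiate $(f\circ\psi_t)\psi_t'$, or its square root, in $t$. Using $\psi_t(z)\ge z$ and $1\le\psi_t'\le2$, we obtain

$$\|Tf-f\|_2\le C\delta e^{ay}\|f\|_{H^1}\quad\text{if }\operatorname{supp}f\subset(-\infty,y],\tag{7}$$

$$\|\sqrt{Tf}-\sqrt f\|_2^2\le C\delta^2\int_0^\infty e^{2az}\big(((\sqrt f)')^2+f\big)dz.\tag{8}$$

Put $h=k^{a-1/2}$. Mollifying a compactly supported $q\in H^s$ at scale $h$ changes it by $O(h^s)$ in $L^2$, and produces a function with $H^1$-norm $O(h^{s-1})$. Since $\delta e^{ay_j}\le h$, (7) gives

$$\|(T-1)q(\cdot-y_j)\|_2\le Ch^s\quad\text{for all }j.\tag{9}$$

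*Step 1: a decomposition.* Choose $u_0$ and $\ell,c_0>0$ such that $g_2\ge c_0$ on $[u_0-5\ell,u_0+5\ell]$. Take a smooth $\varphi\ge0$ supported in $[-\ell,\ell]$, with $\sum_{b\in\mathbb Z}\varphi(\cdot-b\ell)=1$. Write the non-zero functions $g_1\varphi(\cdot-l\ell)$ as $\alpha_lq_l$, where the $q_l\in H^s$ are densities and $l$ ranges over a finite set $\mathcal L$.

Let $w$ be a density supported in $[-4\ell,4\ell]$ and positive on $[-3\ell,3\ell]$, with $\sqrt w$ smooth. Put $w_b=w(\cdot-b\ell)$ and $b_j=\lfloor(y_j+u_0)/\ell\rfloor$. Choose $c_1>0$ with $c_1|\mathcal L|\sup w\le c_0/2$. The density of $V_j$ is then

$$\sum_{l\in\mathcal L}\sum_b\alpha_l\varphi(y_j-b\ell)\,q_l(\cdot-y_j)+\sum_{l\in\mathcal L}c_1w_{b_j}+f_j,\qquad f_j\ge\tfrac12g_2(\cdot-y_j).\tag{10}$$

Generate $V_j$ by first selecting one term of (10), called its type. Term $(l,b)$ of the first sum makes $V_j$ a *rough point* of block $(l,b)$. Term $l$ of the second sum makes it a *background point* of block $(l,b_j-l)$.

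The rough points of block $(l,b)$ lie within $2\ell$ of $(l+b)\ell$, and its background points have density $w_{l+b}$. We apply $\psi^{-1}$ first to the rough points and then to all other points.

*Step 2: moving the rough points.* Given the types, the blocks are independent. The cost of this step in total variation is therefore at most the expected sum of the distances between the unordered blocks.

Put $n_b=ke^{-b\ell}$. Block $(l,b)$ has at most $Cn_b$ rough points. It has none if $n_b<e^{-\ell}$, and they do not move if $(l+b+2)\ell\le0$. So only $O(\log k)$ blocks matter, and they have $b\ge-C$. All indices contributing to them are at most $Ck\le p$.

The blocks with $n_b\le h^{-s/2}$ contain $O(h^{-s/2})$ rough points in total. By (9) and the bounded length of the supports, moving them costs $O(h^{s/2})$.

Fix one of the remaining blocks. Its number $m$ of background points is binomial with mean of order $n_b$. By Chebyshev's inequality, $m\ge c_*n_b$ except with probability $O(1/n_b)$. Rough points move by $O(h)$, so they stay in the interval on which $w_{l+b}\ge c_*$.

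Thus, on $\{m\ge c_*n_b\}$, Lemma 4.2 applies with a fixed $D$, and its norms are bounded by multiples of $L^2$-norms. Put $d_j=(T-1)q_l(\cdot-y_j)$. Index $j$ is rough in this block with probability $\alpha_l\varphi(y_j-b\ell)$, independently over $j$. Centering the random sum and using (9), we find that the expected cost of the block is at most

$$C\Big(n_b^{-1}+h^s+n_b^{-1/2}\Big\|\sum_j\varphi(y_j-b\ell)\,d_j\Big\|_2\Big).\tag{11}$$

Since $y_j-b\ell=\log(n_b/j)$, we can write

$$\sum_j\varphi(y_j-b\ell)\,q_l(z-y_j)=n_b\,\bar q(z-b\ell)+E(z-b\ell).$$

Here $\bar q(z)=\int\varphi(y)e^{-y}q_l(z-y)dy$ is smooth with compact support. With the convention $\hat f(\omega)=\int e^{i\omega z}f(z)dz$, the remainder has Fourier transform $\hat E(\omega)=\hat q_l(\omega)S^\circ_\varphi(n_b,\omega)$.

Because $s>\mu$, a weighted geometric mean of the two bounds in Lemma 4.1 gives $|S^\circ_\varphi(n,\omega)|\le Cn^{1/2-t}(1+|\omega|)^s$ for some $t\in(0,1/2)$. Hence $\|E\|_2\le Cn_b^{1/2-t}$. Applying (7) to $\bar q(\cdot-b\ell)$, we bound (11) by

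$$C\big(h^s+n_b^{-t}+c\,e^{-(1/2-a)b\ell}\big).$$

The sum over the remaining blocks is at most $Cc+o(1)$.

*Step 3: moving the other points.* Each non-rough term $f$ of (10) satisfies $((\sqrt f)')^2+f\le CG(\cdot-y_j)$, because $g_2(\cdot-y_j)\ge c_0$ on the support of $w_{b_j}$. By (8), the squared Hellinger distance between the joint laws of all types and labeled points is at most

$$C\delta^2\int G(u)\sum_{j<ke^u}(ke^u/j)^{2a}\,du\le C\delta^2k\int e^uG(u)\,du\le Cc^2.$$

This step therefore costs at most $Cc$. □

### 4.3. Proofs of Theorem 2.1 and Proposition 2.1(i)

Let $k/p\to0$, and put $x_k=\log(p/k)$, $z=x-x_k$ and $\delta=c(k/p)^\rho$. Let $\chi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[2,\infty)$, with $\int_0^2\chi=1$. Put $v_1(z)=\int_0^z\chi$. Fix $0<|\gamma|<K$ and define

$$U_0(e^x)=\frac{e^{\gamma x}-1}\gamma,\qquad U_1(e^x)=U_0\big(e^{x+\delta v_1(z)}\big).$$

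If $\gamma<0$, define also

$$U_2(e^x)=U_0(e^x)+\delta e^{\gamma x_k}\chi(z)/|\gamma|.$$

These functions are increasing. With $\tau=-\delta(x_k+1)\to0$, the representation in (2) holds for $U_1$ with

$$\theta=\big(\gamma(1+\delta),\,U_0(e^\tau),\,(1+\delta)e^{\gamma\tau}\big),\qquad r=\frac{\delta\,(v_1(z)-z+1)}{1+\delta},$$

and for $U_2$ with

$$\theta=\big(\gamma,\,\delta e^{\gamma x_k}/|\gamma|,\,1\big),\qquad r=\gamma^{-1}\log\big(1+\delta e^{|\gamma|z}(1-\chi(z))\big).$$

In both cases $r=0$ for $z\ge2$, and $|r|+|r'|\le C\delta e^{-\rho z}=Cce^{-\rho x}$. So all three functions lie in $\mathcal U$ for small $c$ and large $p$. The indices of $U_0$ and $U_1$ differ by $c|\gamma|(k/p)^\rho$. The endpoints of $U_0$ and $U_2$ differ by $c(k/p)^{\rho+|\gamma|}/|\gamma|$.

Give $\pi$ the uniform distribution. The data are then a random ordering of $\{U(e^{x_k+V_j})\}$. Under one of two hypotheses, any estimator errs by at least half the difference of the parameters with probability at least $(1-\mathrm{TV})/2$. It remains to make the total variation distance small.

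For Proposition 2.1(i), let $k$ be a small constant. The three samples coincide unless $\max_jV_j>0$. This has probability at most $\sum_j\mathbb P(Z_1>j/k)\le k\,\mathbb EZ_1$.

For Theorem 2.1, let $k=p^{2\rho/(1+2\rho)}$, so that $\delta=c/\sqrt k$. Lemma 4.3 with $v=v_1$ and $a=1/4$ handles $U_1$.

For $U_2$, with $|\gamma|<1/2$, put $z_k=\log(k\log k)$. Then $\delta e^{|\gamma|z_k}\to0$ and $\mathbb P(\max_jV_j>z_k)\le\mathbb EZ_1/\log k\to0$. For $z\le z_k$ we have

$$U_2(e^x)=U_0\big(e^{x+\delta v_2(z)}\big),\qquad v_2(z)=(\gamma\delta)^{-1}\log\big(1-\delta e^{|\gamma|z}\chi(z)\big).$$

Lemma 4.3 applies with $v(z)=v_2(\min(z,z_k))$ and $a=|\gamma|$. In both cases the distance is at most $Cc+o(1)$, and $c$ can be taken arbitrarily small. □

### 4.4. Proof of Proposition 2.1(ii)

From now on $V_j=\log(N/j)+\log Z_j$ and $x_N=\log(p/N)$, where $N\to\infty$ and $N/p\to0$. Our estimators are symmetric, so we may take $\pi$ to be the identity. Then

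$$X_j=H_\vartheta\big(V_j+r_p(V_j)\big),\qquad\vartheta=(\gamma,A_p,B_p)=\big(\gamma,H_\theta(x_N),Be^{\gamma x_N}\big),$$

where $r_p=r(x_N+\cdot)$. On compact sets, $|r_p|+|r_p'|\le C(N/p)^\rho$. Put

$$d(\theta')=\max\big\{|\gamma'-\gamma|,\ |A'-A_p|/B_p,\ |B'/B_p-1|\big\}.$$

For $z\in[-1,3]$, the number of $V_j$ above $z$ has mean

$$\mathbb E\min\big(\lfloor Ne^{-z}Z_1\rfloor,p\big)=Ne^{-z}\,\mathbb EZ_1+O\big(1+N(N/p)^\rho\big),$$

since $\mathbb EZ_1^{1+\rho}<\infty$. Its variance is at most its mean. By Chebyshev's inequality, the order statistic of the $V_j$ corresponding to $\xi_l$ equals $l+O_P(N^{-1/2}+(N/p)^\rho)$. The solution of (3) is affine equivariant and smooth in $\xi_0<\xi_1<\xi_2$. Hence

$$d(\tilde\theta)=O_P\big(N^{-1/2}+(N/p)^\rho\big).\tag{12}$$

Both assertions follow, since $x^*=A_p-B_p/\gamma$ and $B_p\asymp(N/p)^{|\gamma|}$ when $\gamma<0$. □

## 5. Proofs from Section 3

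### 5.1. From a large exponential sum to a fast estimator

Put $W(y)=\int J(z)g_0(z-y)dz$. This is a smooth density with compact support. Define

$$D_\lambda(z)=S_{g_0(z-\cdot)}(N,\lambda),\qquad M=\sup_{|z|\le2}\big(|D_\omega(z)|+|D_\omega'(z)|\big),\qquad\kappa=|S_W(N,\omega)|/M.$$

Trivially $|D_\lambda|+|D_\lambda'|\le CN$ on $[-2,2]$, for all $\lambda$. Since $\int JD_\omega=S_W(N,\omega)$, we have $\kappa\le1$.

**Lemma 5.1.** *Let $g$ have the form (4). Along a sequence $p\to\infty$, let $\omega=\omega_n$ with $n=n(p)$, and let $N\to\infty$ with $N\le C\omega$. Suppose that*

$$\frac{a_n|S_W(N,\omega)|}{\sqrt{N\log\omega}}\to\infty,\qquad\omega(N/p)^\rho=o(\kappa),\qquad\kappa^2\omega\to\infty.\tag{13}$$

*Then, with high probability, $|\hat\gamma-\gamma|\le C/(\kappa^2\omega)$. For fixed $\gamma<0$, also $|\hat x^*-x^*|\le C(N/p)^{|\gamma|}/(\kappa^2\omega)$ with high probability.*

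*Proof.* By (12), with high probability the set (5) contains $\vartheta$ and is contained in $\Theta=\{\theta':d(\theta')\le2\eta\}$. For $\theta'\in\Theta$, put $\psi=H_{\theta'}^{-1}\circ H_\vartheta$ and $q=\psi'-1$. Choose $\eta=\eta(K)\le1/2$ so small that $\psi$ is defined on $[-3,3]$, with $|\psi(z)-z|\le1/4$ and $|q|\le1/4$ there. Logarithmic differentiation of $B'e^{\gamma'\psi}\psi'=B_pe^{\gamma z}$ gives

$$q'=(1+q)(\gamma-\gamma'-\gamma'q).\tag{14}$$

This equation is autonomous, so $q$ is monotone.

*Fluctuations.* Only points with $|V_j|\le2$ contribute to $\Pi$, and these have $j\le CN$. Each summand is bounded, and is $C\omega$-Lipschitz in the three coordinates defining $d$. Hoeffding's inequality on a net of mesh $1/(\omega N)$, which has $O(\omega^6)$ points, shows that with high probability

$$\sup_\Theta|\Pi-\mathbb E\Pi|\le C\sqrt{N\log\omega}.\tag{15}$$

*The mean.* Write $g(u)=\sum_\lambda\alpha_\lambda g_0(u)e^{-i\lambda u}$, with $\lambda\in\{0,\pm\omega_1,\pm\omega_2,\dots\}$. Then $\alpha_\lambda>0$, $\sum\alpha_\lambda\le3$ and $\alpha_\omega\asymp a_n$. We obtain

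$$\mathbb E\Pi(\theta')=\sum_\lambda\alpha_\lambda I_\lambda(\theta'),\qquad I_\lambda(\theta')=\int_{-2}^2F(z)D_\lambda(z)e^{i(\omega\psi(z)-\lambda z)}dz,$$

where

$$F(z)=J\big(\psi(z+r_p(z))\big)\exp\big(i\omega[\psi(z+r_p(z))-\psi(z)]\big).$$

Since $\omega(|r_p|+|r_p'|)=o(\kappa)$, we have $|F|+|F'|\le C$.

We use van der Corput's inequality (Stein, 1993, Chapter VIII, §1.2): if $\Phi'$ is monotone and $|\Phi'|\ge t$ on an interval, then the integral of $fe^{i\Phi}$ over it is at most $Ct^{-1}(\sup|f|+\int|f'|)$ in modulus. For $\lambda\ne\omega$, the spacing of the frequencies gives $|\omega\psi'-\lambda|\ge\omega/4$. Hence $|I_\lambda|\le CN/\omega\le C$.

At $\theta'=\vartheta$, the map $\psi$ is the identity and $F=J+o(\kappa)$. Thus $I_\omega(\vartheta)=S_W(N,\omega)(1+o(1))$. By (13) and (15), the maximizer $\hat\theta$ satisfies, with high probability,

$$|I_\omega(\hat\theta)|\ge\kappa M/2.\tag{16}$$

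*Identification.* Take $\theta'=\hat\theta$, and put $\Delta=|\hat\gamma-\gamma|$ and $t=\sqrt{\Delta/\omega}$. If $\omega\Delta<4(K+1)^2$, the first claim holds already. Otherwise $|\hat\gamma|t\le\Delta/2$, and (14) shows that $|q'|\ge\Delta/4$ wherever $|q|\le t$. That set is therefore an interval of length at most $8t/\Delta$. Applying van der Corput's inequality outside it gives

$$|I_\omega(\hat\theta)|\le CM\Big(\frac t\Delta+\frac1{\omega t}\Big)\le\frac{CM}{\sqrt{\omega\Delta}}.$$

Together with (16), this yields $\Delta\le C/(\kappa^2\omega)$.

Van der Corput's inequality and (16) also give a point $z\in[-2,2]$ with $|q(z)|\le C/(\kappa\omega)$. We have $x^*=H_\vartheta(z)-H_\vartheta'(z)/\gamma$, and the analogous identity holds for $\hat x^*$ at $\psi(z)$. Therefore

$$\hat x^*-x^*=B_pe^{\gamma z}\Big(\frac1\gamma-\frac1{\hat\gamma\,\psi'(z)}\Big),$$

which implies the second claim. □

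### 5.2. Proof of Theorem 3.1

**Lemma 5.2.** *There is a $c_*>0$ such that, for all large $n$, some $\omega_n\in[4^n,2\cdot4^n]$ satisfies $|S_W(n^4,\omega_n)|\ge c_*n^4$.*

*Proof.* Put $N=n^4$, $t=4^n$ and $m=\lfloor n^{3/4}\rfloor$. Expand

$$\Big(\sum_jW(\log(N/j))\,j^{-i\omega}\Big)^m=\sum_{l\le Q}c_l\,l^{-i\omega},\qquad c_l\ge0,\quad Q=(CN)^m=t^{o(1)}.$$

Distinct $l,l'\le Q$ satisfy $|\log(l/l')|\ge1/Q$. Integrating term by term gives, for large $n$,

$$\frac1t\int_t^{2t}|S_W(N,\omega)|^{2m}d\omega\ge\Big(1-\frac{2Q^2}t\Big)\sum_lc_l^2\ge\frac12\sum_lc_l^2.$$

Call an integer smooth if all its prime factors are at most $\sqrt n=N^{1/8}$. By Dickman's theorem (Tenenbaum, 2015, Chapter III.5), for each fixed $x>0$ the number of smooth integers up to $xN$ is $(\varrho(8)+o(1))xN$. Here $\varrho$ is Dickman's function, and $\varrho(8)>0$. Since $W$ is non-negative and bounded away from zero on some interval,

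$$\sum_{l\text{ smooth}}c_l=\Big(\sum_{j\text{ smooth}}W(\log(N/j))\Big)^m\ge(c_*N)^m.$$

There are at most $(1+\log_2Q)^{\sqrt n}=e^{o(m)}$ smooth integers up to $Q$. By Cauchy–Schwarz, $\sum_lc_l^2\ge(c_*N)^{2m}e^{-o(m)}$. Taking $2m$-th roots completes the proof. □

Use these frequencies in (4), with $\omega_n=4^n$ for the finitely many remaining $n$. Put $a_n=cn^{-5/4}$, with $c$ so small that $\sum a_n\le1/2$ and $|g-g_0|\le\varepsilon g_0$.

Given $p$, let $n$ be the largest integer with $4^n\le(p/(\log p)^{9/2})^\rho$, and take $N=n^4$ and $\omega=\omega_n$. Then $n\asymp\log p$ and $\kappa\ge c_*$. The first ratio in (13) is at least $c_*n^{1/4}$, and $\omega(N/p)^\rho=O((\log p)^{-\rho/2})$. So Lemma 5.1 applies. Since $1/\omega\le4((\log p)^{9/2}/p)^\rho$, both bounds follow. □

### 5.3. Proof of Theorem 3.2

Choose $\omega_{n+1}\ge2\omega_n\ge4$ with $|\zeta(\frac12+i\omega_n)|=\omega_n^{\mu+o(1)}$. Put $a_n=c\,\omega_n^{-s}$ with $c$ small. Then $\sum_na_n\min(1,\omega_nh)\le Ch^s$ for $h>0$, so $g$ is $s$-Hölder.

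Let $\omega=\omega_n$, and let $W$ be supported in $[-L,L]$. Substituting $N=je^y$ in the $j$-th term gives

$$\int_{e^{-L}}^{e^L\omega}S_W(N,\omega)N^{-1/2-i\omega}\frac{dN}N=\int W(y)e^{-y/2}\sum_{j\le e^{L-y}\omega}j^{-1/2-i\omega}\,dy.$$

For $\omega\le x\le e^{2L}\omega$, we have $\sum_{j\le x}j^{-1/2-i\omega}=\zeta(\frac12+i\omega)+O(1)$ (Titchmarsh, 1986, Theorem 4.11). So the right-hand side has modulus $\omega^{\mu+o(1)}$. The range on the left has logarithmic length $O(\log\omega)$. Hence some $N\le e^L\omega$ satisfies

$$|S_W(N,\omega)|\ge\sqrt N\,\omega^{\mu-o(1)}.$$

Since $|S_W(N,\omega)|\le CN$, this forces $N\to\infty$.

Apply Lemma 4.1 to $g_0(z-\cdot)$ and $g_0'(z-\cdot)$. The integral terms subtracted in $S^\circ$ are $O(N/\omega)=O(1)$, so $M\le\sqrt N\,\omega^{\mu+o(1)}$. Thus $\kappa=\omega^{-o(1)}$, and the first ratio in (13) is at least $\omega^{\mu-s-o(1)}\to\infty$.

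All of (13) now holds along

$$p=\big\lceil N(\omega\log\omega/\kappa)^{1/\rho}\big\rceil\le\omega^{1+1/\rho+o(1)}.$$

Lemma 5.1 gives $|\hat\gamma-\gamma|\le\omega^{-1+o(1)}\le p^{-\rho/(1+\rho)+o(1)}$ with high probability. □

### 5.4. Proof of Corollary 3.1

A compactly supported $s$-Hölder density belongs to $H^{s'}$ for all $s'<s$. Being continuous, it dominates the square $g_2$ of some non-zero smooth function with compact support. If $s>\mu$, Assumption 2.1 therefore holds with $g_1=g-g_2$, and Theorem 2.1 applies.

If $s<\mu$, Theorem 3.2 gives a counterexample, because $\rho/(1+\rho)>\rho/(1+2\rho)$. □
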